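\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\us}{\underline{s}}
\newcommand{\law}{\stackrel{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}

\title{\bf A short proof of the limit theorems for conditional least squares
estimation in the $\mathit{AD}(1,n)$ model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben Alaya, Dahbi and Fathallah described the asymptotic behavior of the conditional
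least squares estimator of the drift of the affine diffusion $\mathit{AD}(1,n)$ in three
regimes, for continuous and for high frequency observations. We give a short proof which
treats both types of observations at once and relies only on classical stochastic calculus.
No ergodicity theorem is used, and the conditions on the step size are weakened. In the
supercritical regime we recover the original statement for $n=1$. For $n\geq2$ we show that
it is false, and we prove a corrected version when the drift matrix has simple eigenvalues.
\end{abstract}

\section{Introduction}
Affine diffusions, characterized by Duffie, Filipovi\'c and Schachermayer \cite{DFS}, include
the usual models for interest rates and stochastic volatility. The subclass
$\mathit{AD}(1,n)$ consists of the processes $Z=(Y,X)\tr$ with values in
$[0,\infty)\times\R^n$ which solve
\begin{equation}\label{model}
\begin{cases}
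\mathrm{d}Y_t=(a-bY_t)\dd t+\rho_{11}\sqrt{Y_t}\dd B^1_t,\\
\mathrm{d}X_t=(m-\kappa Y_t-\theta X_t)\dd t+\sqrt{Y_t}\,[\rho_{J1}\ \rho_{JJ}]\dd B_t.
\end{cases}
\end{equation}
Here $d=n+1$, $J=\{2,\ldots,d\}$, $B$ is a standard $d$-dimensional Brownian motion
independent of $Z_0$, and $\rho$ is a lower triangular $d\times d$ matrix with positive
diagonal. The unknown parameters are $a>0$, $b\in\R$, $m,\kappa\in\R^n$ and the $n\times n$
matrix $\theta$.

Their conditional least squares estimator (CLSE) was studied by Overbeck and Ryd\'en
\cite{OR} for $Y$ alone, and by Bolyog and Pap \cite{BP} for $n=1$ and continuous
observations. Ben Alaya, Dahbi and Fathallah \cite{BDF} considered arbitrary $n$. Their main
result gives the limit law of the CLSE in the subcritical case, in a special critical case
and in a special supercritical case, for continuous observations
\cite[Theorems 3.2--3.4]{BDF} and for discrete ones \cite[Theorems 4.1--4.3]{BDF}.

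The proof in \cite{BDF}, the only one we know, follows \cite{BP}. The subcritical case rests on
the stationarity and exponential ergodicity theorems of \cite{BDF0}, on the absolute
continuity of the stationary law and on recursions for its moments. The critical case
compares ten functionals of two processes through moments of order up to four. The
supercritical case uses a stable central limit theorem and a sign condition on $(m,\kappa)$.
Three further sets of estimates, in the manner of Ben Alaya and Kebaier \cite{BK}, then
compare the discrete estimator with the continuous one.

In the present paper the discrete estimator is centered at the coefficient $\tau_\Delta$ of the
exact autoregression satisfied by the sampled process. Its error then has the same form as in
continuous time, so each regime needs only one argument.
\begin{itemize}
\item In the subcritical case only polynomials of $Z$ have to be averaged. The generator acts
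on them as a block triangular matrix, which gives both the law of large numbers and the
invertibility of the limit (Theorems \ref{cons} and \ref{sub}).
\item In the critical case the normalized error is exactly the error of the same estimator on
$[0,1]$, for a process started at $Z_0/T$. Continuity in the starting point concludes
(Theorem \ref{crit}).
\item In the supercritical case the normalized path, read backwards from time $T$, converges
to an exponential curve. Dominated convergence concludes (Theorem \ref{super}).
\end{itemize}
The conditions on the step size serve only to remove a deterministic bias (Theorem \ref{disc}).

These ingredients have their own history. The exact autoregression is used in \cite{OR}, at high
frequency in \cite{CHM,WY}, and in \cite{BP,BDF} to construct the estimator. The action of the
generator on polynomials is the subject of Cuchiero, Keller-Ressel and Teichmann \cite{CKT},
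and its eigenvalues appear in \cite[Appendix A]{BDF}. The critical scaling comes from Barczy,
D\"oring, Li and Pap \cite{BDLP}, and the monotone coupling is already in \cite{BDF}, which
follows \cite{BP}. Normalizing an explosive regression by a matrix and splitting the sample in
two goes back to Anderson \cite{And}. Our contribution is to combine these ideas so that the
estimates and theorems listed above are no longer needed.

Two parts of the statements in \cite{BDF} cannot be kept, because the announced limit involves
the inverse of a singular matrix. One is the supercritical theorem for $n\geq2$, where the
announced rate fails as well (Remark \ref{false}). The other is the value $a=0$, which the model
of \cite{BDF} excludes but its non-ergodic statements allow (Remark \ref{azero}). In all other
cases the theorems are proved here in full.

Section 2 fixes the notation. Section 3 contains the limit theorems, and Section 4 removes the
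bias for discrete observations. Appendix A proves the moment results for the subcritical case,
and Appendix B states the classical facts that we use.

\section{Preliminary}
We write $|\cdot|$ for the Euclidean norm of a vector or a matrix, $\I_p$ for the identity matrix,
$\otimes$ for the Kronecker product and $(\F_t)$ for the augmented filtration of $(Z_0,B)$.
Constants $C$ do not depend on time or on the step size. For $z=(y,x)\tr\in\R\times\R^n$, put
\[
c=\begin{bmatrix}a\\ m\end{bmatrix},\qquad
A=\begin{bmatrix}b&\mathbf 0\\ \kappa&\theta\end{bmatrix},\qquad
\Lambda(z)=\begin{bmatrix}(1,-y)&\mathbf 0\\ \mathbf 0&\I_n\otimes(1,-z\tr)\end{bmatrix},
\]
and $\tau=(a,b,m_1,\kappa_1,\theta_{11},\ldots,\theta_{1n},\ldots,m_n,\kappa_n,\theta_{n1},
\ldots,\theta_{nn})\tr\in\R^{d^2+1}$. Then $\Lambda(z)\tau=c-Az$, and \eqref{model} reads
\[
\mathrm{d}Z_t=(c-AZ_t)\dd t+\sqrt{Y_t}\,\rho\dd B_t .
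\]
All limits will be expressed through the polynomial matrices
\[
G(z)=\Lambda(z)\tr\Lambda(z),\qquad H(z)=y\,\Lambda(z)\tr\rho\rho\tr\Lambda(z).
\]
If $v\neq0$, some component $\ell(z)$ of $\Lambda(z)v$ is a non-zero affine function of $z$, and
\begin{equation}\label{nondeg}
v\tr G(z)v\geq\ell(z)^2 .
\end{equation}
For $\alpha\in\R$ and a $d\times d$ matrix $M=\diag(M_{11},M_{JJ})$, we define
\begin{equation}\label{S}
S(\alpha,M)=\diag\big(\alpha,M_{11},\I_n\otimes\diag(\alpha,M)\big),
\qquad\text{so that}\qquad \Lambda(Mz)=\Lambda(z)S(1,M\tr).
\end{equation}

\begin{remark}
The theorems hold for any initial value in $[0,\infty)\times\R^n$ independent of $B$, with no
moment assumption. In the proofs we take $Z_0$ deterministic. The general case follows by
conditioning on $Z_0$ and dominated convergence.
\end{remark}

\section{CLSE based on continuous or discrete time observations}
Let $\Delta\in[0,1]$ be the step size. If $\Delta>0$, we observe $Z_0,Z_\Delta,\ldots,Z_T$ with
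$T=N\Delta$, and we put $\us=\Delta\lfloor s/\Delta\rfloor$. If $\Delta=0$, we observe the whole
path on $[0,T]$, and we put $\us=s$. The CLSE is
\begin{equation}\label{est}
\hat\tau_{T,\Delta}=G_{T,\Delta}^{-1}\int_0^T\Lambda(Z_{\us})\tr\dd Z_s,
\qquad G_{T,\Delta}=\int_0^TG(Z_{\us})\dd s .
\end{equation}
This is the estimator $\hat\tau_T$ of \cite{BDF} when $\Delta=0$, and the estimator
$\check\tau^{\Delta_N}_{t_N}$ when $(T,\Delta)=(t_N,\Delta_N)$. We set it to $0$ if
$G_{T,\Delta}$ is singular. This convention plays no role, since in each case the normalized
matrix $G_{T,\Delta}$ will have an almost surely invertible limit.

\begin{lemma}\label{error}
Let $\Psi_s=e^{-(\us+\Delta-s)A}$, which is $\I_d+O(\Delta)$ uniformly in $s$. There is a
deterministic vector $\tau_\Delta=\tau+O(\Delta)$, with $\tau_0=\tau$, such that, whenever
$G_{T,\Delta}$ is invertible,
\begin{equation}\label{err}
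\hat\tau_{T,\Delta}-\tau_\Delta=G_{T,\Delta}^{-1}h_{T,\Delta},\qquad
h_{T,\Delta}=\int_0^T\sqrt{Y_s}\,\Lambda(Z_{\us})\tr\Psi_s\,\rho\dd B_s .
\end{equation}
If $A=0$, then $\tau_\Delta=\tau$ for all $\Delta$.
\end{lemma}
\begin{proof}
Put $\Phi=\int_0^1e^{-u\Delta A}\dd u$. The matrix $\Phi A$ has the same zero block as $A$, so
$\Phi(c-Az)=\Lambda(z)\tau_\Delta$ defines a vector $\tau_\Delta$ with the stated properties.
For $\Delta=0$, substitute the equation of $Z$ in \eqref{est}. For $\Delta>0$ and a grid point
$t$, variation of constants gives
\[
Z_{t+\Delta}-Z_t=\Delta\,\Lambda(Z_t)\tau_\Delta+\int_t^{t+\Delta}\sqrt{Y_s}\,\Psi_s\,\rho\dd B_s .
\]
Multiply by $\Lambda(Z_t)\tr$ and sum over the grid.
\end{proof}

In this section, limits in law are taken along an arbitrary sequence of pairs $(T,\Delta)$ with
$T\to\infty$ and $\Delta\to0$. The choice $\Delta\equiv0$ gives the theorems for continuous
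observations.

\subsection{Subcritical case}
Suppose that $b>0$ and that the eigenvalues of $\theta$ have positive real parts. This includes
the positive definite diagonalizable matrices of \cite{BDF}. By Proposition \ref{moments},
$\pi(p)=\lim_{t\to\infty}\E\,p(Z_t)$ exists for every polynomial $p$, the matrix $\pi(G)$ is
positive definite in view of \eqref{nondeg}, and almost surely
\begin{equation}\label{lln}
\frac1TG_{T,0}\to\pi(G),\qquad
\frac1T\langle h_{\cdot,0}\rangle_T=\frac1T\int_0^TH(Z_s)\dd s\to\pi(H).
\end{equation}
In \cite{BDF} these limits are written $\E(G_\infty)=\E\,G(Z_\infty)$ and
$\E(\mathrm H_\infty)=\E\,H(Z_\infty)$, where $Z_\infty$ is the limit in law of $Z_t$. The two
notations agree by uniform integrability, as all moments of $Z_t$ are bounded.

\subsubsection{Consistency of the CLSE}
\begin{theorem}\label{cons}
In the subcritical case, $\hat\tau_{T,0}\to\tau$ almost surely as $T\to\infty$.
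\end{theorem}
\begin{proof}
By \eqref{lln} and (B3), $h_{T,0}/T\to0$ almost surely. Now use \eqref{err} and \eqref{lln}.
\end{proof}

\subsubsection{Asymptotic behavior of the CLSE}
\begin{theorem}\label{sub}
In the subcritical case,
\[
\sqrt T\,(\hat\tau_{T,\Delta}-\tau_\Delta)\law
\mathcal N_{d^2+1}\big(0,\ \pi(G)^{-1}\pi(H)\,\pi(G)^{-1}\big).
\]
\end{theorem}
\begin{proof}
The moments of $Z$ are bounded, so the Burkholder--Davis--Gundy inequality gives
$\E|Z_s-Z_{\us}|^4\leq C\Delta^2$. Since $\Lambda$ is affine, the Cauchy--Schwarz inequality and
It\^o's isometry yield
\[
\E|G_{T,\Delta}-G_{T,0}|\leq CT\sqrt\Delta,\qquad \E|h_{T,\Delta}-h_{T,0}|^2\leq CT\Delta .
\]
By \eqref{lln} and (B3), it follows that $G_{T,\Delta}/T\to\pi(G)$ in probability and
$h_{T,\Delta}/\sqrt T\law\mathcal N(0,\pi(H))$. We conclude by \eqref{err} and Slutsky's lemma.
\end{proof}

\subsection{A special critical case}
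Suppose that $b=0$, $\kappa=0$ and $\theta=0$, that is, $A=0$. The matrix $S_T=S(1,T\I_d)$ leaves
the coordinates $a,m$ unchanged and multiplies the coordinates $b,\kappa,\theta$ by $T$. Let
$\mathcal Z=(\mathcal Y,\mathcal X)\tr$ be the solution of \eqref{model} started at $0$, and put
\[
U=\int_0^1G(\mathcal Z_s)\dd s,\qquad
R=\int_0^1\Lambda(\mathcal Z_s)\tr(\mathrm d\mathcal Z_s-c\dd s)
=\int_0^1\sqrt{\mathcal Y_s}\,\Lambda(\mathcal Z_s)\tr\rho\dd B_s .
\]
In the notation of \cite[Theorem 3.3]{BDF}, $U=\diag(U_1,\I_n\otimes U_2)$ and $R$ stacks $R_1$
and $\mathrm{vec}(R_2)$.

\begin{theorem}\label{crit}
If $A=0$, then $U$ is almost surely invertible and $S_T(\hat\tau_{T,\Delta}-\tau)\law U^{-1}R$.
\end{theorem}
\begin{proof}
Let $Z^z$ be the solution started at $z=(y,x)\tr$ and driven by the same $B$ as $\mathcal Z$. By
Brownian scaling, $(Z_{Tt}/T)_{t\leq1}$ has the law of $Z^z$ with $z=Z_0/T$. By \eqref{S} and a
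change of time in \eqref{est}, $S_T\hat\tau_{T,\Delta}$ is the CLSE computed from this rescaled
path, with horizon $1$ and step $\Delta/T$. Moreover $S_T\tau=\tau$. By Lemma \ref{error}, it is
therefore enough to prove that $U$ is invertible and that
\begin{equation}\label{cont}
\int_0^1G(Z^z_{\us})\dd s\to U,\qquad
\int_0^1\sqrt{Y^z_s}\,\Lambda(Z^z_{\us})\tr\rho\dd B_s\to R
\end{equation}
in probability, as $z$ and the step tend to $0$.

By (B1), $Y^z\geq\mathcal Y$. Hence
$\E(\sqrt{Y^z_s}-\sqrt{\mathcal Y_s})^2\leq\E(Y^z_s-\mathcal Y_s)=y$, and Doob's inequality gives
\[
\E\sup_{s\leq1}|Z^z_s-\mathcal Z_s-z|^2\leq4|\rho|^2y .
\]
As $\mathcal Z$ is continuous, both integrands in \eqref{cont} converge uniformly on $[0,1]$, in
probability. Together with (B2), this proves \eqref{cont}.

Almost surely $\int_0^1\mathcal Y_s\dd s>0$. Indeed, where this integral vanishes, so does the
martingale part of $\mathcal Y$ on $[0,1]$, and then $\mathcal Y_s=as$, a contradiction. Thus the
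quadratic variation $\rho\rho\tr\int_0^1\mathcal Y_s\dd s$ of $\mathcal Z$ is positive definite.
Along a suitable sequence of partitions, it is the almost sure limit of
$\sum_i(\mathcal Z_{s_{i+1}}-\mathcal Z_{s_i})(\mathcal Z_{s_{i+1}}-\mathcal Z_{s_i})\tr$. So the
path lies in no affine hyperplane, and $U$ is positive definite by \eqref{nondeg}.
\end{proof}

\subsection{A special supercritical case}
Suppose that $\theta$ is diagonalizable with real eigenvalues and that
$\lambda_{\max}(\theta)<b<0$. No condition is imposed on $m$ and $\kappa$. Put
$D=\diag(b,\theta)$ and $W_t=e^{tD}Z_t$, and note that $|e^{tD}|\leq Ce^{bt}$ for $t\geq0$.

\begin{lemma}\label{W}
The process $W_t$ converges almost surely to a limit $W=(\mathrm C_1,W_J)\tr$. Moreover
$\mathrm C_1>0$ almost surely, and $W_J$ has a density on $\R^n$.
\end{lemma}
\begin{proof}
The process $\mu_t=e^{bt}(Y_t+a/|b|)$ satisfies
$\mathrm d\mu_t=\rho_{11}e^{bt}\sqrt{Y_t}\dd B^1_t$ and is a martingale. Thus
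$\E(e^{bs}Y_s\mid\F_t)\leq\mu_t$ for $s\geq t$, and in particular $\E Y_s\leq Ce^{-bs}$. In
\[
\mathrm dW_t=e^{tD}\begin{bmatrix}a\\ m-\kappa Y_t\end{bmatrix}\mathrm dt
+\sqrt{Y_t}\,e^{tD}\rho\dd B_t ,
\]
the martingale part is therefore bounded in $L^2$, and the expected norm of the drift is at most
$C(e^{bt}+e^{(\lambda_{\max}(\theta)-b)t})$, which is integrable. So $W_t$ converges almost surely.

Likewise $\mu_t\to\mathrm C_1$ in $L^2$, so that $\E(\mathrm C_1\mid\F_t)=\mu_t>0$ and
\[
\mathrm{Var}(\mathrm C_1\mid\F_t)=\rho_{11}^2\int_t^\infty e^{2bs}\,\E(Y_s\mid\F_t)\dd s
\leq\rho_{11}^2\,\mu_t\,\frac{e^{bt}}{|b|}\leq\frac{\rho_{11}^2}{a}\,\mu_t^2 .
\]
By the Cauchy--Schwarz inequality, $\PP(\mathrm C_1>0\mid\F_t)\geq a/(a+\rho_{11}^2)$ for all $t$.
The left side tends almost surely to the indicator of $\{\mathrm C_1>0\}$, so this event has
probability one.

Finally, $Y$ is a function of $B^1$. Given $B^1$, the vector $W_J$ is thus Gaussian, with the
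positive definite covariance
$\int_0^\infty Y_t\,e^{t\theta}\rho_{JJ}\rho_{JJ}\tr e^{t\theta\tr}\dd t$.
\end{proof}

Put $w_u=e^{uD}W$ and define
\[
Q_T=e^{bT/2}S\big(T,e^{-TD\tr}\big),\qquad
V_2=\begin{bmatrix}1&-\int_0^\infty w_u\tr\dd u\\[3pt]
\mathbf 0&\int_0^\infty w_uw_u\tr\dd u\end{bmatrix},\qquad
\eta=\Big(\int_0^\infty H(w_u)\dd u\Big)^{1/2}.
\]
Let $V_1$ be the upper left $2\times2$ block of $V_2$, let $V=\diag(V_1,\I_n\otimes V_2)$, and let
$\xi$ be a standard normal vector in $\R^{d^2+1}$ independent of $Z$. For $n=1$ we have
\[
Q_T=\diag\big(Te^{bT/2},\,e^{-bT/2},\,Te^{bT/2},\,e^{-bT/2},\,e^{(b-2\theta)T/2}\big),
\]
and evaluating the exponential integrals gives the matrices $V$ and $\eta\eta\tr$ of
\cite[Theorem 3.4]{BDF}.

\begin{theorem}\label{super}
Suppose that $\theta$ has $n$ distinct real eigenvalues, which is automatic for $n=1$, and that
$\lambda_{\max}(\theta)<b<0$. Then $V$ and $\eta$ are almost surely invertible, and
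\[
Q_T(\hat\tau_{T,\Delta}-\tau_\Delta)\law V^{-1}\eta\xi .
\]
\end{theorem}
\begin{proof}
Let $R_T=e^{bT/2}S(1,e^{TD})$. By \eqref{err}, the normalized error is
$(R_TG_{T,\Delta}Q_T^{-1})^{-1}R_Th_{T,\Delta}$. We first prove that
\begin{equation}\label{joint}
\big(R_TG_{T,\Delta}Q_T^{-1},\ R_Th_{T,\Delta}\big)\law(V,\eta\xi).
\end{equation}
For $u\in[0,T]$ and $s=T-u$, put $\zeta_u=e^{TD}Z_{\us}=e^{(T-\us)D}W_{\us}$. Since
$u\leq T-\us\leq u+\Delta$, Lemma \ref{W} shows that, almost surely,
\begin{equation}\label{dom}
\zeta_u\to w_u\quad\text{for every }u\geq0,\qquad |\zeta_u|\leq Ce^{bu}\sup_{t\geq0}|W_t| .
\end{equation}
By \eqref{S}, $R_TG_{T,\Delta}Q_T^{-1}=\int_0^TG(\zeta_u)\dd u\;S(1/T,\I_d)$. The diagonal blocks
of this matrix are
\[
\begin{bmatrix}1&-\int_0^T\zeta_u\tr\dd u\\[3pt]
-\frac1T\int_0^T\zeta_u\dd u&\int_0^T\zeta_u\zeta_u\tr\dd u\end{bmatrix}
\]
and its upper left $2\times2$ corner. By dominated convergence, $R_TG_{T,\Delta}Q_T^{-1}\to V$
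almost surely.

Next let $\varphi(z)=\sqrt y\,\Lambda(z)\tr\rho$, so that $\varphi\varphi\tr=H$, and put
\[
f_T(u)=\sqrt{e^{bT}Y_{T-u}}\;\Lambda(\zeta_u)\tr\Psi_{T-u}\,\rho,\qquad
g_T(u)=\mathbf 1_{\{u\leq T/2\}}\,\varphi(e^{uD}W_{T/2}).
\]
By \eqref{S}, $R_Th_{T,\Delta}=\int_0^Tf_T(T-s)\dd B_s$. The number $e^{bT}Y_{T-u}$ is the first
coordinate of $e^{uD}W_{T-u}$. Hence, by \eqref{dom}, both $f_T(u)$ and $g_T(u)$ tend to
$\varphi(w_u)$, and both are bounded by $e^{bu/2}$ times a finite random constant. So
$\int_0^T|f_T-g_T|^2\dd u\to0$ almost surely. The process $g_T(T-s)$ vanishes for $s<T/2$ and is
adapted, so (B2) gives
\[
R_Th_{T,\Delta}-\tilde h_T\to0\quad\text{in probability},\qquad\text{where}\quad
\tilde h_T=\int_{T/2}^Tg_T(T-s)\dd B_s .
\]
Given $\F_{T/2}$, the vector $\tilde h_T$ is centered Gaussian with covariance
$\Sigma_T=\int_0^Tg_Tg_T\tr\dd u$, and $\Sigma_T\to\eta^2$ almost surely. Therefore
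$(W_{T/2},\tilde h_T)$ has the law of $(W_{T/2},\Sigma_T^{1/2}\xi)$, which tends almost surely to
$(W,\eta\xi)$. Since $W_{T/2}\to W$ and $V$ is a continuous function of $W$, we obtain
\eqref{joint}.

It remains to check invertibility. By Lemma \ref{W}, almost surely no coordinate of $W$ in an
eigenbasis of $D$ vanishes. The coordinates of $w_u$ in this basis are then non-zero multiples of
$d$ exponentials with distinct negative rates. These functions and the constant $1$ are linearly
independent, so the curve $(w_u)$ lies in no affine hyperplane. Thus $\int_0^\infty w_uw_u\tr\dd u$
is positive definite and $V$ is invertible. So is $\eta$, by \eqref{nondeg} and the identity
$v\tr H(w_u)v=\mathrm C_1e^{bu}|\rho\tr\Lambda(w_u)v|^2$.
\end{proof}

\begin{remark}\label{false}
The matrices $Q_T$, $V$ and $\eta$ in \cite[Theorems 3.4 and 4.3]{BDF} are those obtained by taking
$D=\diag(b,\lambda_{\min}(\theta)\I_n)$ above. For this $D$ and any diagonalizable $\theta$ with
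$\lambda_{\max}(\theta)<b<0$, Lemma \ref{W} shows that $e^{tD}Z_t$ still converges, say to
$(\mathrm C_1,\mathrm C_J)\tr$, and our proof of \eqref{joint} applies unchanged. However, the last
$n$ rows of $V_2$ are now the product of the column $\mathrm C_J$ with a single row vector. So for
$n\geq2$ the matrix $V$ is always singular, and the announced limit $V^{-1}\eta\xi$ is undefined.

Changing the limit does not repair the statement. Let $n\geq2$, let the eigenvalues be distinct, and
let $v$ be an eigenvector of $\theta$ for $\lambda_{\max}(\theta)$. By Theorem \ref{super},
$e^{bT/2}(\hat\theta_{T,0}-\theta)e^{-T\theta}$ has a limit law with a density. Hence so has
$e^{(b/2-\lambda_{\max}(\theta))T}(\hat\theta_{T,0}-\theta)v$, and at the rate of \cite{BDF} we get
\[
e^{(b/2-\lambda_{\min}(\theta))T}\,|\hat\theta_{T,0}-\theta|\to\infty\quad\text{in probability}.
\]
By Theorem \ref{disc} the same holds for discrete observations. An example satisfying all the
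hypotheses of \cite{BDF} is $b=-1$, $\theta=\diag(-2,-3)$, $m=\kappa=0$. For repeated eigenvalues
we claim nothing beyond \eqref{joint}. In the analogous vector autoregression, least squares is
known to be inconsistent \cite{Nie,PM}.
\end{remark}

\begin{remark}\label{azero}
The assumption $a>0$ cannot be dropped. If $a=0$ in the critical case, then $\mathcal Y\equiv0$ and
$U$ is singular. If $a=0$ and $b<0$, then $\exp(2bY_t/\rho_{11}^2)$ is a positive bounded martingale
which tends to $0$ on $\{\mathrm C_1>0\}$. So $\PP(\mathrm C_1=0)>0$, and $V$ is singular on this
event.
\end{remark}

\section{CLSE based on discrete time observations: the step size}
Let $\Delta_N\to0$ and $t_N=N\Delta_N\to\infty$, and write $\check\tau_N=\hat\tau_{t_N,\Delta_N}$.
It only remains to replace $\tau_{\Delta_N}$ by $\tau$.

\begin{theorem}\label{disc}
As $N\to\infty$, the following hold.
\begin{enumerate}
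\item In the setting of Theorem \ref{sub}, if $N\Delta_N^3\to0$, then
$\sqrt{t_N}(\check\tau_N-\tau)\law\mathcal N_{d^2+1}(0,\pi(G)^{-1}\pi(H)\pi(G)^{-1})$.
\item In the setting of Theorem \ref{crit}, $S_{t_N}(\check\tau_N-\tau)\law U^{-1}R$.
\item In the setting of Theorem \ref{super}, if
$\Delta_Ne^{(b/2-\lambda_{\min}(\theta))t_N}\to0$, then
$Q_{t_N}(\check\tau_N-\tau)\law V^{-1}\eta\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
The second assertion is contained in Theorem \ref{crit}. The other two follow from Theorems
\ref{sub} and \ref{super}, because $|\tau_\Delta-\tau|\leq C\Delta$,
$t_N\Delta_N^2=N\Delta_N^3$ and $|Q_T|\leq Ce^{(b/2-\lambda_{\min}(\theta))T}$.
\end{proof}

\begin{remark}
These conditions are weaker than those of \cite[Theorems 4.1--4.3]{BDF}. In the first two cases,
\cite{BDF} assumes $N\Delta_N^2\to0$. In the third it assumes $N\Delta_N^{3/2}\to0$ and
$t_N/\ln(N\Delta_N^{3/2})\to0$. This means $\ln(t_N\sqrt{\Delta_N})/t_N\to-\infty$, which forces
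$\Delta_Ne^{\gamma t_N}\to0$ for every $\gamma$. The condition $N\Delta_N^3\to0$, familiar from
Florens-Zmirou \cite{FZ}, is also necessary in the first case, since the coordinate $b$ of
$\tau_\Delta$ equals $(1-e^{-b\Delta})/\Delta=b-b^2\Delta/2+O(\Delta^2)$.
\end{remark}

\appendix
\section{Moment results}
\begin{proposition}\label{moments}
Suppose that $Z_0$ is deterministic and that the eigenvalues of $A$ have positive real parts. Let
$p$ be a polynomial on $\R^d$.
\begin{enumerate}
\item The limit $\pi(p)=\lim_{t\to\infty}\E\,p(Z_t)$ exists and does not depend on $Z_0$. All
moments of $Z_t$ are bounded in $t$.
\item Almost surely, $T^{-1}\int_0^Tp(Z_s)\dd s\to\pi(p)$.
\item For every non-zero affine function $\ell$, we have $\pi(\ell^2)>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The generator $L=(c-Az)\cdot\nabla+\frac y2\,\mathrm{trace}(\rho\rho\tr\nabla^2)$ acts on the
finite-dimensional space of polynomials of degree at most $k$. It is the sum of
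$L_0=-Az\cdot\nabla$ and of terms which lower the degree. The operator $L_0$ preserves the
homogeneous polynomials of each degree, and on those of positive degree
$e^{tL_0}q(z)=q(e^{-tA}z)\to0$. Hence $L$ is block triangular, $0$ is a simple eigenvalue with
eigenfunction $1$, and all other eigenvalues have negative real parts. So $e^{tL}p$ converges
exponentially fast to a constant $\pi(p)$, and $\pi(Lp)=\lim_tLe^{tL}p=0$.

By It\^o's formula and (B1), $r\mapsto(e^{(t-r)L}p)(Z_{s+r})$ is a martingale on $[0,t]$. With
$\bar p=p-\pi(p)$ and $k=\deg p$, we get, for some $\varepsilon>0$,
\[
\big|\E\big(\bar p(Z_{s+t})\mid\F_s\big)\big|=\big|(e^{tL}\bar p)(Z_s)\big|
\leq Ce^{-\varepsilon t}(1+|Z_s|^k).
\]
Taking $s=0$ proves the first assertion.

The same bound now gives $|\E\,\bar p(Z_s)\bar p(Z_{s+t})|\leq Ce^{-\varepsilon t}$, whence
$\E(T^{-1}\int_0^T\bar p(Z_s)\dd s)^2\leq C/T$. This is summable along $T=j^2$, so the second
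assertion holds along the squares. If $p\geq0$, it extends to all $T$, because the integral is
monotone in $T$ and $(j+1)^2/j^2\to1$. In general, write $4p=(p+1)^2-(p-1)^2$.

Finally, $\pi(Ly)=0$ gives $\pi(y)=a/b$. For $\ell(z)=v_0+v\tr z$ we therefore have
\[
0=\pi\big(L(\ell^2)\big)=2\pi(\ell\,L\ell)+\frac ab\,|\rho\tr v|^2 .
\]
If $\pi(\ell^2)=0$, then $\pi(\ell\,L\ell)=0$ by the Cauchy--Schwarz inequality. So $v=0$, and then
$v_0^2=\pi(\ell^2)=0$.
\end{proof}

\section{Classical facts on the model and on martingales}
Besides It\^o's formula, martingale convergence and the usual martingale inequalities, we have used
the following facts. For all but the central limit theorem, see \cite[Chapters 1, 3 and 5]{KS}.
\begin{itemize}
\item[(B1)] For each starting point in $[0,\infty)\times\R^n$, equation \eqref{model} has a pathwise
unique strong solution. This is the Yamada--Watanabe theorem for $Y$, the equation for $X$ being
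linear. The coefficients grow at most linearly, so $\E\sup_{s\leq t}|Z_s|^q<\infty$ for all
$t,q>0$. Two solutions of the first equation driven by the same $B^1$ keep the order of their
initial values.
\item[(B2)] If $M$ is a real continuous local martingale with $M_0=0$, then
$\PP(|M_T|\geq\varepsilon)\leq\delta/\varepsilon^2+\PP(\langle M\rangle_T\geq\delta)$ for all
$T,\varepsilon,\delta>0$. Thus a sequence of stochastic integrals tends to $0$ in probability
whenever their brackets do.
\item[(B3)] Let $M$ be a vector-valued continuous local martingale with $M_0=0$, such that
$\langle M\rangle_T/T$ converges almost surely to a deterministic matrix $\Sigma$. Then
$M_T/T\to0$ almost surely, each component being a Brownian motion evaluated at a time $O(T)$.
Moreover $M_T/\sqrt T\law\mathcal N(0,\Sigma)$, see, e.g., \cite[Theorem 4.1]{vZ}.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{And} T. W. Anderson. On asymptotic distributions of estimates of parameters of stochastic
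difference equations. \emph{Ann. Math. Statist.} 30 (1959), 676--687.
\bibitem{BDLP} M. Barczy, L. D\"oring, Z. Li and G. Pap. On parameter estimation for critical affine
processes. \emph{Electron. J. Stat.} 7 (2013), 647--696. arXiv:1210.1866.
\bibitem{BDF0} M. Ben Alaya, H. Dahbi and H. Fathallah. Asymptotic properties of $AD(1,n)$ model and
its maximum likelihood estimator. arXiv:2303.08467, 2023.
\bibitem{BDF} M. Ben Alaya, H. Dahbi and H. Fathallah. On conditional least squares estimation for
the $AD(1,n)$ model. arXiv:2406.07653, version of June 2024.
\bibitem{BK} M. Ben Alaya and A. Kebaier. Asymptotic behavior of the maximum likelihood estimator for
ergodic and nonergodic square-root diffusions. \emph{Stoch. Anal. Appl.} 31 (2013), 552--573.
\bibitem{BP} B. Bolyog and G. Pap. On conditional least squares estimation for affine diffusions
based on continuous time observations. \emph{Stat. Inference Stoch. Process.} 22 (2019), 41--75.
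arXiv:1703.02376.
\bibitem{CHM} Y. Cheng, N. Hufnagel and H. Masuda. Estimation of ergodic square-root diffusion under
high-frequency sampling. arXiv:2103.15457, 2021.
\bibitem{CKT} C. Cuchiero, M. Keller-Ressel and J. Teichmann. Polynomial processes and their
applications to mathematical finance. \emph{Finance Stoch.} 16 (2012), 711--740. arXiv:0812.4740.
\bibitem{DFS} D. Duffie, D. Filipovi\'c and W. Schachermayer. Affine processes and applications in
finance. \emph{Ann. Appl. Probab.} 13 (2003), 984--1053.
\bibitem{FZ} D. Florens-Zmirou. Approximate discrete-time schemes for statistics of diffusion
processes. \emph{Statistics} 20 (1989), 547--557.
\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, second
edition. Springer, 1991.
\bibitem{Nie} B. Nielsen. Singular vector autoregressions with deterministic terms: strong
consistency and lag order determination. Working paper, Nuffield College, Oxford, 2008.
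\bibitem{OR} L. Overbeck and T. Ryd\'en. Estimation in the Cox--Ingersoll--Ross model.
\emph{Econometric Theory} 13 (1997), 430--461.
\bibitem{PM} P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive
roots. \emph{Econometric Theory} 29 (2013), 808--837.
\bibitem{vZ} H. van Zanten. A multivariate central limit theorem for continuous local martingales.
\emph{Statist. Probab. Lett.} 50 (2000), 229--235.
\bibitem{WY} X. Wang and J. Yu. Double asymptotics for explosive continuous time models.
\emph{J. Econometrics} 193 (2016), 35--53.
\end{thebibliography}
\end{document}
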